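# Online Reinforcement Learning at the Optimal Rate from Density Ratios to a Single Unknown Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Online *reinforcement learning* (RL) seeks a near-optimal policy from episodes that the learner collects itself. Under *coverability*, a model of *density ratios* can replace Bellman completeness. However, the data follow a mixture of adaptively chosen policies, and the known $\varepsilon^{-2}$ sample complexity requires the model to contain the ratios to every such mixture. Without that requirement, the published rate is $\varepsilon^{-4}$. This paper shows that ratios to one fixed reference suffice for the optimal rate. The reference may be unknown, and the ratios may be unbounded. With a value class $\mathcal F$ containing $Q^*$, a ratio class $\mathcal W$, horizon $H$, and coverability $C$, we obtain regret $\tilde O(H\sqrt{CT\log(|\mathcal F||\mathcal W|)})$ in $T$ episodes. The method pools martingale moment conditions from different batches and forecasts Bellman residuals so that the pooled conditions hold. It also gives guarantees for pairwise ratios under deficient support.

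## 1 Introduction

RL with function approximation is used when the state space is too large to enumerate. In offline RL, one can avoid strong closure conditions on the value class by modeling the ratio between the occupancy of a policy and one fixed data distribution (Xie and Jiang, 2020). In online RL, however, the data distribution is a growing mixture of policies, and its components depend on the samples. It is therefore unclear which ratios a learner has to model.

Existing guarantees under coverability fall into three groups. Write $L$ for the logarithm of the size of the function classes.

- (a) Xie et al. (2023) assume Bellman completeness and find an $\varepsilon$-optimal policy in $\tilde O(H^2CL/\varepsilon^2)$ episodes.
- (b) Amortila et al. (2024a) obtain the same bound without completeness, provided that the ratios to *all mixtures* of up to $T$ policies are realizable.
- (c) With only pairwise ratios, the same authors obtain $\tilde O(H^4C^2L/\varepsilon^4)$.

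The direct counterpart of the offline assumption is realizability of the ratios to one fixed distribution. Amortila et al. (2024a) discuss this assumption and cover it through (c). This leaves open whether it permits the rate of (b).

This paper shows that it does. We start from an idea that Kato and Kaneko (2020) developed for off-policy evaluation of bandits. They treat each batch as a martingale moment condition, fit the nuisance function from the past only, and combine the batches with a separate set of weights for each action. An action then needs support in only some of the batches. We use this construction to drive exploration. Our method has three advantages: (i) it needs neither completeness nor mixture ratios; (ii) it does not need to know the reference, or which ratio belongs to which policy; (iii) it tolerates $L^1$ error in the ratios.

We make three contributions. First, we prove $\sqrt T$ regret from reference ratios, with dependence on $T$, $C$, and $\log|\mathcal F|$ that is optimal up to logarithmic factors. Second, we prove a deviation bound that holds for all sequences of policies at once without paying for their number. Third, we recover (b) under a weaker assumption and improve (c). The rate in (c) becomes $\varepsilon^{-2}$ as soon as one of the modeled policies has full support.

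## 2 Problem Setting

### 2.1 Data-Generating Process

Consider an episodic Markov decision process with horizon $H$, a countable state space $\mathcal X$, and a finite action set $\mathcal A$. Let $\mathcal Z=\mathcal X\times\mathcal A$. In episode $t\in[T]$, the learner chooses a policy $\pi_t$ from the history $\Omega_{t-1}$. It then observes $z_{t,h}=(x_{t,h},a_{t,h})$ and a reward $r_{t,h}\ge0$ for each $h\in[H]$. The initial states are i.i.d., and $\sum_hr_{t,h}\le1$.

Let $J(\pi)$ be the expected total reward of $\pi$, and let $d_h^\pi$ be the law of the $h$-th state-action pair under $\pi$. Let $\pi^*$ be an optimal policy and $Q^*$ the optimal action-value function.

### 2.2 Online Reinforcement Learning

The goal is to minimize
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(J(\pi^*)-J(\pi_t)\big).$$
The learner has a finite class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$ with $f_h:\mathcal Z\to[0,1]$. We write $f_h(x)=\max_af_h(x,a)$ and $f_{H+1}=0$. Let $\pi_f$ be the greedy policy of $f$ under a fixed tie-breaking rule, and let $\Pi=\{\pi_f:f\in\mathcal F\}$. The coverability coefficient of Xie et al. (2023) can be written as
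$$C_{\rm cov}=\max_h\sum_z\max_{\pi\in\Pi}d_h^\pi(z).$$
The learner also has a finite class $\mathcal W$ of functions $\mathcal Z\to[0,\infty)$.

**Assumption 1.** $Q^*\in\mathcal F$.

**Assumption 2.** There exist $C\ge1$, $\gamma\ge0$, functions $\nu_h:\mathcal Z\to[0,\infty)$, and elements $w_h^\pi\in\mathcal W$ such that, for all $h\in[H]$ and $\pi\in\Pi$,
$$\sum_z\big|d_h^\pi(z)-w_h^\pi(z)\nu_h(z)\big|\le\gamma,\qquad \sum_z\max_{\pi'\in\Pi}w_h^{\pi'}(z)\nu_h(z)\le C .$$

The main case is $\gamma=0$. There the assumption says that $d_h^\pi/\nu_h\in\mathcal W$, and we may take $C=C_{\rm cov}$. The learner knows neither $\nu_h$, nor the map $\pi\mapsto w_h^\pi$, nor $C$, nor $\gamma$. It has no samples from $\nu_h$, and $\nu_h$ may cover the policies arbitrarily poorly.

**Remark 1 (Lower Bound).** Agarwal et al. (2012) prove the following for contextual bandits with $|\mathcal A|\ge2$ actions. If $\log N/\log|\mathcal A|\le T$, then every algorithm has expected regret $\Omega(\sqrt{|\mathcal A|T\log N/\log|\mathcal A|})$ on some realizable instance with $|\mathcal F|\le N$. Such instances satisfy our assumptions with $H=1$, $\gamma=0$, and $C=|\mathcal A|$. To see this, take $\nu_1(x,a)=\mathbb P(x_1=x)$ and $\mathcal W=\{\mathbb 1[a=\pi_f(x)]:f\in\mathcal F\}$.

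**Notations:** For a failure probability $\delta\in(0,1)$, let
$$\ell=\log(eT),\qquad L=\log\big(8HT|\mathcal F||\mathcal W|/\delta\big).$$
We write $P\varphi$ for the integral of $\varphi$ under $P$, and $[o]$ for the point mass at an observation $o$. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides polylogarithmic factors.

### 2.3 Patterns of Ratio Realizability

We call Assumption 2 *reference realizability*. Amortila et al. (2024a) use two other conditions on a class $\mathcal W_0$, with the conventions $0/0=1$ and $u/0=\infty$ for $u>0$.

- *Pairwise realizability* requires $d_h^\pi/d_h^{\pi'}\in\mathcal W_0$ for all $\pi,\pi'\in\Pi$.
- *Mixture realizability* requires $d_h^\pi\big/\big(\frac1t\sum_{i\le t}d_h^{\pi_i}\big)\in\mathcal W_0$ for all $t\le T$ and $\pi,\pi_1,\dots,\pi_t\in\Pi$.

The second condition can make a bound vacuous even for a two-armed contextual bandit. Let $x$ be uniform on $\{0,1\}^{2T}$, and let $\pi_i(x)=x_i$. For $i\in S$, the ratio of $\pi_i$ to the uniform mixture over $S$ is $|S|/|\{j\in S:x_j=a\}|$ when $a=x_i$, and different sets $S$ of size $T\ge3$ give different functions. Hence $\log|\mathcal W_0|\ge\log\binom{2T}{T}\ge T\log2$. In contrast, Assumption 2 holds with $|\mathcal W|=2T$ and $C=2$.

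### 2.4 Related Work

The closest study is Amortila et al. (2024a). Their algorithm tests each value function against every ratio in its class. To use pairwise ratios, they enlarge the class to contain all mixtures. This multiplies its log-size by the number of policies played and leads to the slower rate. Huang et al. (2023) model occupancies in low-rank processes, and Amortila et al. (2024b) optimize coverage objectives. Our optimistic rule follows Jiang et al. (2017) and Jin et al. (2021), and our use of coverability follows Xie et al. (2023).

The pooling weights below are a regularized form of the balance heuristic of Veach and Guibas (1995). Under adaptive sampling, such weights depend on later policies and destroy the martingale structure (Cornuet et al., 2012).

Our nuisance estimator uses defensive forecasting (Vovk et al., 2005; Vovk, 2007), with the minimax argument familiar from online multicalibration (Gupta et al., 2022). Calibration of Bellman residuals has also been studied for value estimation (Morimura, 2026). Our analysis combines Maurey's random sparsification (Pisier, 1981) with chaining (Dudley, 1967; Rakhlin et al., 2015). The new steps are to sum the moment conditions over all future policies and to show that this sum can be sparsified.

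## 3 Exploration under Batch Update Policy

### 3.1 Strategy for Exploration

The learner keeps its policy fixed during batches of $n$ episodes. The choice $n=1$ gives sequential updates.

Fix a layer, and let $d_t$ be the occupancy in episode $t$. Where $d_s>0$, an earlier episode $s$ provides a moment condition for the Bellman error of the $t$-th value function, with importance weight $d_t/d_s$. As in Kato and Kaneko (2020), we combine these conditions separately at each $z$. The inverse-variance weights are proportional to $d_s(z)$, so a sample at $z$ receives a total weight of about $d_t(z)/\sum_{u\le t}d_u(z)$.

The reference cancels in this expression. However, the learner does not know the $t$ ratios that appear in it, and there are $|\mathcal W|^t$ candidates. We therefore do not test the condition for each $t$. The regret depends only on the *sum* over $t$, and this sum gives each sample a total weight of at most $\ell$.

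We construct a step-wise nuisance estimator that forecasts the Bellman residuals and satisfies all candidate sums at once. The confidence set then uses only the forecasts, so the learner never has to identify a ratio.

### 3.2 Moment Conditions

After episode $s$, for each $h$ and $f$, the learner draws a sign $Y_{s,h}(f)\in\{-1,1\}$ with mean
$$\tfrac12\big(f_h(z_{s,h})-r_{s,h}-f_{h+1}(x_{s,h+1})\big).$$
These signs are included in $\Omega_s$. Let $\mathcal Y=\{-1,1\}^{\mathcal F}$ and $o_{s,h}=(z_{s,h},Y_{s,h})\in\mathcal Z\times\mathcal Y$.

Given $\Omega_{s-1}$ and $z_{s,h}=z$, the mean of $Y_{s,h}(f)$ is a fixed number $e_{h,f}(z)\in[-1,1]$, equal to half the Bellman error of $f$. In particular, $e_{h,Q^*}=0$. The construction below is run separately for each layer, and we omit $h$.

A *schedule* $\sigma$ consists of a set $S\subseteq[T]$ and a pair $(g_t,w_t)\in\mathcal F\times\mathcal W$ for each $t\in S$. It is *full* if $S=[T]$. Define the following functions of $z$, where now $0/0=0$ and an empty maximum is $0$:
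$$m^\sigma=\max_{t\in S}w_t,\qquad \tau_t^\sigma=m^\sigma+\sum_{u\in S,\,u\le t}w_u,\qquad K_t^\sigma=\frac{w_t}{\tau_t^\sigma},\qquad v_s^\sigma=\frac{m^\sigma}{\tau_s^\sigma}.$$
Set $K_t^\sigma=0$ for $t\notin S$. The moment function of episode $s$ is
$$\varphi_s^\sigma(z,y)=\sum_{t\in S,\,t>s}K_t^\sigma(z)\,y(g_t).$$

**Lemma 1 (Properties of the Weights).** *For every schedule and every $s$,*
$$\sum_tK_t^\sigma\le\ell,\qquad \max_{t>s}K_t^\sigma\le v_s^\sigma,\qquad\sum_{t>s}(K_t^\sigma)^2\le v_s^\sigma .$$
*In particular, $|\varphi_s^\sigma|\le\ell$.*

*Proof.* If $m^\sigma(z)=0$, all terms vanish. Otherwise, $K_t=(\tau_t-\tau_{t-1})/\tau_t\le\log(\tau_t/\tau_{t-1})$, and $\tau_T/\tau_0\le T+1\le eT$. This gives the first claim. The second follows from $w_t\le m$ and $\tau_t\ge\tau_s$. For the third, sum the inequality $K_t^2\le m(1/\tau_{t-1}-1/\tau_t)$. ∎

Let $\bar k=\lceil\log_2(T+1)\rceil$, so that $\bar k\le\min\{T,2\ell\}$. A *test* is a tuple $j=(\sigma,\sigma',\kappa,k)$. Here $\sigma$ and $\sigma'$ are schedules with index sets $S$ and $S'$, $\kappa\in[T]$, and $0\le k<\bar k$. Define
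$$\psi_s^j=\varphi_s^\sigma-\varphi_s^{\sigma'},\qquad\lambda_j=\frac{\kappa2^{-k}}{\ell},\qquad p_j=(eT)^{-2}\big(T|\mathcal F||\mathcal W|\big)^{-|S|-|S'|}.$$
Since $\sum_\sigma(T|\mathcal F||\mathcal W|)^{-|S|}=(1+1/T)^T\le e$, we have $\sum_jp_j\le1$.

For probability measures $P$ and $Q$ on $\mathcal Z\times\mathcal Y$, let
$$G_s^j(P,Q)=1+\mathbb E_{(o,o')\sim P\otimes Q}\tanh\Big(\lambda_j\big(\psi_s^j(o)-\psi_s^j(o')\big)\Big).$$
This quantity is positive. Because $\tanh$ is odd,
$$G_s^j(P,P)=1.\tag{1}$$

### 3.3 Estimator of the Bellman Residuals

The estimator for episode $s$ is a distribution $q_s$ on $\mathcal Y$. Let $\hat e_s(f)$ be the mean of coordinate $f$ under $q_s$, and let $\hat P_s=[z_s]\otimes q_s$. Define
$$\Phi_s=\sum_jp_j\prod_{u\le s}G_u^j([o_u],\hat P_u)+\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\exp\Big(\sum_{u\le s}\frac{\hat e_u(f)^2-2\hat e_u(f)Y_u(f)}4\Big).\tag{2}$$
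We choose $q_s$ to minimize the maximum of $\Phi_s$ over all possible values of $Y_s$, with a fixed tie-breaking rule. Thus $q_s$ depends only on $\Omega_{s-1}$ and $z_s$.

**Lemma 2 (Boundedness of the Potential).** *On every sample path, $\Phi_s\le2$ for all $s$.*

*Proof.* Let $\Psi(q,y)$ be the value of $\Phi_s$ when $q_s=q$ and $Y_s=y$. It is continuous and convex in $q$.

Suppose that $y\sim q$. By (1), each new factor in the first sum of (2) has mean one. Write $\hat e$ for the mean of $y(f)$. By Proposition 1 in Appendix A, the new factor for $f$ in the second sum has mean
$$e^{-\hat e^2/4}\,\mathbb E\,e^{-\hat e(y(f)-\hat e)/2}\le e^{-\hat e^2/8}\le1 .$$
Hence $\mathbb E_{y\sim q}\Psi(q,y)\le\Phi_{s-1}$ for every $q$. The minimax theorem (Proposition 4) gives
$$\min_q\max_y\Psi(q,y)=\max_{q'}\min_q\mathbb E_{y\sim q'}\Psi(q,y)\le\Phi_{s-1}.$$
Finally, $\Phi_0\le2$. ∎

### 3.4 Main Algorithm

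**Algorithm 1** (Optimism with forecast residuals).

**Input:** $\mathcal F$, $\mathcal W$, $T$, $\delta$, and a batch length $n\in[T]$.

For $s=0,n,2n,\dots$ with $s<T$:

1. Form $\mathcal F_s=\{f\in\mathcal F:\ \sum_{u\le s}\hat e_{u,h}(f)^2\le8L\text{ for all }h\}$.
2. Choose $f\in\mathcal F_s$ maximizing $\sum_{u\le s}f_1(x_{u,1})$. If $\mathcal F_s$ is empty, choose any $f\in\mathcal F$.
3. Run $\pi_f$ in episodes $s+1,\dots,\min\{s+n,T\}$.
4. For these episodes in order, and for each layer, compute the forecast and draw the signs.

**Output:** the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$.

### 3.5 Regret and Sample Complexity

**Theorem 1 (Regret of the Proposed Algorithm).** *Suppose that Assumptions 1 and 2 hold. Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\lesssim H\ell^{5/2}\sqrt{CTL}+H\ell^3Cn+H\ell^2\gamma T .$$

The proof is given in Appendix C. Dividing by $T$ gives the following result.

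**Corollary 1 (Sample Complexity).** *Suppose that Assumptions 1 and 2 hold with $\gamma=0$, and let $\varepsilon\in(0,1)$. There is a budget*
$$T=\tilde O\Big(\frac{H^2C_{\rm cov}\log(|\mathcal F||\mathcal W|/\delta)}{\varepsilon^2}\Big)$$
*such that, for any $1\le n\le\sqrt{TL/C_{\rm cov}}$, we have $J(\pi^*)-J(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$.*

This matches the bounds (a) and (b) of Section 1. By Remark 1, the dependence on $T$, $C$, and $\log|\mathcal F|$ in the leading term of Theorem 1 is optimal up to logarithmic factors. With the largest permitted $n$, the policy is updated only $\tilde O(HC_{\rm cov}/\varepsilon)$ times.

## 4 Deficient Support Problem

Pairwise ratios need not provide a reference, because each policy may have zero occupancy on part of the space. This section bounds the cost of such deficient support.

Let $\Pi'\supseteq\Pi$ be a set of policies. Let $A_\gamma$ be the least integer $A\ge1$ with the following property. For each $h$, there are $A$ policies in $\Pi'$ whose supports at layer $h$ together contain all but $\gamma$ of the mass of $d_h^\pi$, for every $\pi\in\Pi$. The covering policies need only positive probability on this set, however small.

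**Theorem 2 (Reduction to a Single Reference).**

1. *For $\gamma>0$, $A_\gamma\le\max\{1,C_{\rm cov}/\gamma\}$. If $\Pi'$ contains the uniformly random policy, then $A_0=1$.*
2. *Suppose that $\mathcal W_0$ is pairwise realizable for $\Pi'$, and let $A\ge A_\gamma$. Then Assumption 2 holds with $(C_{\rm cov},\gamma)$ for a class $\mathcal W$ built from $\mathcal W_0$ and $A$, with $|\mathcal W|\le|\mathcal W_0|^A$.*
3. *Suppose that $\mathcal W_0$ is mixture realizable. Then Assumption 2 holds with $(C_{\rm cov},C_{\rm cov}/T)$ for a class $\mathcal W$ built from $\mathcal W_0$, with $|\mathcal W|\le|\mathcal W_0|$.*

*Proof.* Fix $h$ and start with $U=\emptyset$. While some $\pi\in\Pi$ has mass greater than $\gamma$ outside $U$, add its support to $U$. Each step increases $\sum_{z\in U}\max_{\pi\in\Pi} d_h^\pi(z)$ by more than $\gamma$, so there are at most $C_{\rm cov}/\gamma$ steps. The uniformly random policy reaches every pair that any policy reaches. This proves the first claim.

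For the second claim, let $\pi_1,\dots,\pi_A$ be covering policies, and put $\nu_h=\sum_id_h^{\pi_i}$. Let $\mathcal W$ consist of the functions $1/(u_1+\dots+u_A)$ with $u_i\in\mathcal W_0$, where the value is $0$ if the sum is $0$ or $\infty$. For $\pi\in\Pi$, choose $u_i=d_h^{\pi_i}/d_h^\pi$. If $\nu_h(z)>0$ and $d_h^\pi(z)>0$, the resulting function equals $d_h^\pi(z)/\nu_h(z)$. If $\nu_h(z)>0$ and $d_h^\pi(z)=0$, some $u_i(z)$ is infinite and the function equals $0$. Therefore
$$w_h^\pi\nu_h=d_h^\pi\,\mathbb 1[\nu_h>0],$$
which gives both inequalities of Assumption 2.

For the third claim, take $\Pi'=\Pi$ and $\gamma=C_{\rm cov}/T$, so that $A_\gamma\le T$. Let $\nu_h$ be the uniform mixture of the covering policies, and replace infinite values in $\mathcal W_0$ by $0$. The same identity holds. ∎

The third claim shows that our result contains the guarantee (b), up to logarithmic factors. Among all the mixtures that (b) requires, one is enough.

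For pairwise ratios, take $n=1$, $A=A_\gamma$, and $\gamma$ a small multiple of $\varepsilon/(H\ell^2)$. Theorems 1 and 2 give the sample complexity
$$\tilde O\Big(\frac{H^2C_{\rm cov}\big(\log(|\mathcal F|/\delta)+A_\gamma\log|\mathcal W_0|\big)}{\varepsilon^2}\Big).$$
Any known upper bound may replace $A_\gamma$. The rate is $\varepsilon^{-2}$ when $A_\gamma$ is bounded, for example when the ratios involving the uniformly random policy are also modeled. In all cases, the bound is at most $\tilde O(H^3C_{\rm cov}^2\log(|\mathcal F||\mathcal W_0|/\delta)/\varepsilon^3)$, which is smaller than (c). We do not claim that this worst-case exponent is optimal.

## 5 Log-Linear Occupancies

A natural model that is not closed under mixtures is an exponential family with an unknown base measure. Suppose that the state occupancies satisfy
$$d_h^\pi(x)=\nu_h(x)\exp\langle\theta_h^\pi,\phi(x)\rangle,\qquad\|\theta_h^\pi\|_2\le R,$$
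for a known feature map $\phi:\mathcal X\to\mathbb R^p$ with $\|\phi(x)\|_2\le1$.

Take a $1/T$-net of the parameter ball with at most $(1+2RT)^p$ points. Let $\mathcal W$ contain $\exp\langle\theta,\phi(x)\rangle\,\mathbb 1[a=\pi_{f,h}(x)]$ for all $\theta$ in the net, all $f$, and all $h$. Each occupancy is then approximated within a factor $e^{1/T}$. Assumption 2 holds with $C=eC_{\rm cov}$ and $\gamma=2/T$. Under Assumption 1, with $n=1$, we obtain
$$\mathrm{Reg}(T)=\tilde O\Big(H\sqrt{C_{\rm cov}T\big(p+\log(|\mathcal F|/\delta)\big)}\Big).$$
The bound depends on $R$ only logarithmically, although the ratios can be as large as $e^R$.

## 6 Conclusion

This study showed that density ratios to one unknown reference suffice for $\sqrt T$ regret under coverability and $Q^*$-realizability. We pooled the moment conditions of all batches, summed them over future policies, and chose a step-wise estimator that satisfies every such sum.

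The result is statistical: Algorithm 1 is not computationally efficient. We also do not determine the optimal dependence on $H$ and $\log|\mathcal W|$, or the exact rate for pairwise ratios with unrestricted supports.

## References

- Agarwal, A., Dudík, M., Kale, S., Langford, J., and Schapire, R. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.
- Amortila, P., Foster, D. J., Jiang, N., Sekhari, A., and Xie, T. Harnessing density ratios for online reinforcement learning. *ICLR*, 2024a. arXiv:2401.09681.
- Amortila, P., Foster, D. J., and Krishnamurthy, A. Scalable online exploration via coverability. *ICML*, 2024b.
- Cornuet, J.-M., Marin, J.-M., Mira, A., and Robert, C. P. Adaptive multiple importance sampling. *Scandinavian Journal of Statistics*, 2012.
- Dudley, R. M. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.
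- Gupta, V., Jung, C., Noarov, G., Pai, M., and Roth, A. Online multivalid learning: Means, moments, and prediction intervals. *ITCS*, 2022.
- Huang, A., Chen, J., and Jiang, N. Reinforcement learning in low-rank MDPs with density features. *ICML*, 2023.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- Jin, C., Liu, Q., and Miryoosefi, S. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.
- Kato, M. and Kaneko, Y. Off-policy evaluation of bandit algorithm from dependent samples under batch update policy. arXiv:2010.13554, 2020.
- Morimura, T. Error-guided Bellman calibration for semi-offline value estimation. arXiv:2611.36021, 2026.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
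- Rakhlin, A., Sridharan, K., and Tewari, A. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 2015.
- Veach, E. and Guibas, L. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
- Vovk, V. Defensive forecasting for optimal prediction with expert advice. arXiv preprint, 2007.
- Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. The role of coverage in online reinforcement learning. *ICLR*, 2023. arXiv:2210.04157.
- Xie, T. and Jiang, N. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.

## A Preliminaries

**Proposition 1 (Hoeffding).** If $X\in[-1,1]$, then $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2/2}$ for all real $\theta$. The average of $s$ i.i.d. variables in $[0,1]$ deviates from its mean by more than $u$ with probability at most $2e^{-2su^2}$.

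**Proposition 2 (Ville).** A nonnegative supermartingale with initial value at most $1$ ever exceeds $u>0$ with probability at most $1/u$.

**Proposition 3 (Doob).** A square-integrable martingale satisfies $\|\max_{t\le T}|N_t|\|_2\le2\|N_T\|_2$.

**Proposition 4 (Minimax Theorem).** Let a function be continuous on a product of two finite-dimensional simplices, convex in the first argument, and linear in the second. Then minimization over the first argument and maximization over the second can be interchanged.

## B Uniform Bound over Schedules

We first show that a random part of a schedule has almost the same moment function as the whole.

**Lemma 3 (Thinning).** *Let $\sigma$ be full. Form $\sigma'$ by keeping each index independently with probability $\rho\in(0,1]$. Then, for all $s$, $z$, and $y$,*
$$\mathbb E\big(\varphi_s^{\sigma'}(z,y)-\varphi_s^\sigma(z,y)\big)^2\le64\,\ell^2\,v_s^\sigma(z)/\rho .$$

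*Proof.* We omit $z$ and the superscript $\sigma$. If $m=0$, both functions vanish. Otherwise, put $a=v_s/\rho=m/(\rho\tau_s)$. If $a>1$, the claim follows from $|\varphi|\le\ell$. Assume that $a\le1$.

Let $\alpha_t=\mathbb 1[t\text{ is kept}]/\rho$. These variables are independent, with mean $1$ and variance at most $1/\rho$. Put $K'_t=K_t^{\sigma'}$, $m'=m^{\sigma'}/\rho$, and
$$\tau'_t=\tau_t^{\sigma'}/\rho=m'+\sum_{u\le t}\alpha_uw_u .$$
Then $K'_t\tau'_t=\alpha_tw_t$ for every $t$, and hence
$$K'_t-K_t=K'_t\,\frac{\tau_t-\tau'_t}{\tau_t}+(\alpha_t-1)K_t .$$
Let $M_t=\sum_{u\le t}(\alpha_u-1)w_u$, so that $\tau'_t-\tau_t=m'-m+M_t$. Since $\sum_tK_t'\le\ell$,
$$|\varphi_s^{\sigma'}-\varphi_s^\sigma|\le\ell\,\frac{|m'-m|}{\tau_s}+\ell\max_{t>s}\frac{|M_t|}{\tau_t}+\Big|\sum_{t>s}(\alpha_t-1)K_t\,y(g_t)\Big| .\tag{3}$$

Both $m$ and $m'$ lie in $[0,m/\rho]$, so the first term is at most $\ell a\le\ell\sqrt a$. By independence and Lemma 1, the third term has $L^2$ norm at most $\sqrt a$.

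For the second term, we use the Hájek–Rényi argument. Let $c_u=\tau_{\max\{u,s\}}$ and $N_t=\sum_{u\le t}(\alpha_u-1)w_u/c_u$. This is a martingale, and Lemma 1 gives
$$\mathbb EN_T^2\le\frac1\rho\Big(\sum_{u\le s}\frac{w_u^2}{\tau_s^2}+\sum_{u>s}K_u^2\Big)\le2a .$$
For $t>s$, summation by parts gives $M_t=c_tN_t-\sum_{u<t}(c_{u+1}-c_u)N_u$. The sequence $c_u$ is nondecreasing, so $|M_t|\le2\tau_t\max_u|N_u|$. By Proposition 3, the second term of (3) has $L^2$ norm at most $4\sqrt2\,\ell\sqrt a$.

The three norms sum to at most $(2+4\sqrt2)\ell\sqrt a\le8\ell\sqrt a$. ∎

The next lemma is deterministic. It therefore applies to a schedule that depends on all the data.

**Lemma 4 (Chaining).** *Let $P_s$ and $Q_s$, $s\in[T]$, be probability measures on $\mathcal Z\times\mathcal Y$ such that*
$$\sum_jp_j\prod_{s=1}^TG_s^j(P_s,Q_s)\le e^L.\tag{4}$$
*Then, for every full schedule $\sigma$ and every $\kappa\in[T]$,*
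$$\sum_s(P_s-Q_s)\varphi_s^\sigma\lesssim\ell^2\Big(\frac{TL}\kappa+\sum_s(P_s+Q_s)\min\{\kappa v_s^\sigma,1\}\Big).$$

*Proof.* We have
$$\log(1+\tanh u)=u-\log\cosh u\ge u-\min\{u^2,|u|\}.$$
For a test $j$, put $U_s^j=\psi_s^j(o)-\psi_s^j(o')$, and let $E_s$ denote integration under $P_s\otimes Q_s$. Keep only the term $j$ in (4), take logarithms, and apply Jensen's inequality. Since $\log(1/p_j)\le(2+|S|+|S'|)L$, every test satisfies
$$\sum_sE_sU_s^j\le\frac{(3+|S|+|S'|)L}{\lambda_j}+\sum_sE_s\min\{\lambda_j(U_s^j)^2,|U_s^j|\}.\tag{5}$$

Let $\sigma_0=\sigma$, and let $\sigma_{\bar k}$ be empty. For $0<k<\bar k$, form $\sigma_k$ from $\sigma$ by keeping each index independently with probability $2^{-k}$. Below, $\mathbb E$ refers only to this auxiliary randomness. For $0\le k\le\bar k$,
$$\mathbb E(\varphi_s^{\sigma_k}-\varphi_s^\sigma)^2\le64\,\ell^22^kv_s^\sigma .\tag{6}$$
For $k<\bar k$, this is Lemma 3. For $k=\bar k$, the left side is at most $\ell^2$ and vanishes where $m^\sigma=0$. Elsewhere, $v_s^\sigma\ge1/(T+1)\ge2^{-\bar k}$.

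Fix $k<\bar k$, apply (5) to $j=(\sigma_k,\sigma_{k+1},\kappa,k)$, and take $\mathbb E$. Because $2^k\le T$, we have $\mathbb E(3+|S|+|S'|)\le5\cdot2^{-k}T$. The first term on the right of (5) therefore has mean at most $5\ell TL/\kappa$.

For fixed $o=(z,y)$ and $o'=(z',y')$, the variable $U_s^j$ is a signed sum of four differences of the form in (6). Thus
$$\mathbb E(U_s^j)^2\le768\,\ell^22^k\big(v_s^\sigma(z)+v_s^\sigma(z')\big).$$
Together with $|U_s^j|\le4\ell$ and $\lambda_j=\kappa2^{-k}/\ell$, this gives
$$\mathbb E\min\{\lambda_j(U_s^j)^2,|U_s^j|\}\le768\,\ell\big(\min\{\kappa v_s^\sigma(z),1\}+\min\{\kappa v_s^\sigma(z'),1\}\big).$$

Finally, sum over the $\bar k\le2\ell$ values of $k$. The left sides of (5) telescope to $\sum_s(P_s-Q_s)\varphi_s^\sigma$. ∎

## C Proof of Theorem 1

If $L>T$, the claim follows from $\mathrm{Reg}(T)\le T$. Otherwise, let
$$\kappa=\max\Big\{n,\Big\lceil\sqrt{TL/(C\ell)}\Big\rceil\Big\}\in[T].$$
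Let $g_t$ be the value function used in episode $t$. Steps 1, 2, 3, and 5 each exclude an event of probability at most $\delta/4$, counting all layers.

### Step 1: $Q^*$ Remains in the Confidence Set

Fix a layer, and abbreviate $\hat e_u=\hat e_u(Q^*)$ and $Y_u=Y_u(Q^*)$. By Lemma 2, for every $s$,
$$\sum_{u\le s}\big(\hat e_u^2/4-\hat e_uY_u/2\big)\le\log(2|\mathcal F|).$$
Given $\Omega_{u-1}$ and $z_u$, the forecast $\hat e_u$ is fixed and $Y_u$ has mean zero. By Propositions 1 and 2, with probability at least $1-\delta/(4H)$, for every $s$,
$$\sum_{u\le s}\big(\hat e_uY_u/2-\hat e_u^2/8\big)\le\log(4H/\delta).$$
Adding the two inequalities gives $\sum_{u\le s}\hat e_u^2\le8L$. A union bound over the layers shows that $Q^*\in\mathcal F_s$ for all $s$.

### Step 2: Reduction to Bellman Errors

Let $V_f=\mathbb Ef_1(x_1)$. By Proposition 1, with probability at least $1-\delta/4$, for all $f\in\mathcal F$ and $s\in[T]$,
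$$\Big|\frac1s\sum_{u\le s}f_1(x_{u,1})-V_f\Big|\le\sqrt{\frac L{2s}} .$$
If $t>n$, then $g_t$ was chosen after $s\ge t/2$ episodes. Step 1 and the choice of $g_t$ give $J(\pi^*)-V_{g_t}\le2\sqrt{L/t}$.

Under the greedy policy $\pi_f$, the residuals of $f$ telescope:
$$V_f-J(\pi_f)=2\sum_h\sum_zd_h^{\pi_f}(z)e_{h,f}(z).$$
Therefore
$$\mathrm{Reg}(T)\le n+4\sqrt{TL}+2\sum_hR_h,\qquad R_h=\sum_t\sum_zd_h^{\pi_t}(z)e_{h,g_t}(z).\tag{7}$$

From now on, fix $h$ and omit it. Put
$$d_t=d^{\pi_t},\qquad w_t=w^{\pi_t},\qquad\tilde d_t=w_t\nu,\qquad\mu=\max_{\pi\in\Pi}w^\pi\nu .$$
Let $\sigma=(g_t,w_t)_{t\in[T]}$ be the realized full schedule, and write $K_t$, $v_s$, and $m$ for its functions. Let $P_s$ be the conditional law of $o_s$ given $\Omega_{s-1}$. In an integral such as $P_s\varphi_s^\sigma$, the schedule is held fixed.

### Step 3: Use of Coverability

Define $\bar v_s=\mu/(\mu+\sum_{u\le s}\tilde d_u)$ where $\nu>0$, with $0/0=0$, and $\bar v_s=1$ where $\nu=0$. Since $m\nu\le\mu$, we have $v_s\le\bar v_s$. The function $\xi_s=\min\{\kappa\bar v_s,1\}$ is determined by $\Omega_{s-1}$.

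The logarithmic bound in the proof of Lemma 1 gives $\sum_s\tilde d_s\bar v_s\le\ell\mu$ pointwise. By Assumption 2,
$$\sum_sP_s\xi_s\le\gamma T+\kappa\sum_z\sum_s\tilde d_s(z)\bar v_s(z)\le\gamma T+\kappa C\ell .$$
Since $e^u\le1+2u$ on $[0,1]$, the process $\exp\big(\sum_{u\le s}(\xi_u(z_u)-2P_u\xi_u)\big)$ is a supermartingale. By Proposition 2, with probability at least $1-\delta/(4H)$,
$$D:=\sum_s\big(P_s\xi_s+\xi_s(z_s)\big)\le3(\kappa C\ell+\gamma T)+L.\tag{8}$$

### Step 4: Pooling the Batches

The identity $K_t\tau_t^\sigma=w_t$ gives $\tilde d_t=K_t(m\nu+\tilde d_t+\sum_{s<t}\tilde d_s)$. Hence, pointwise,
$$\Big|d_t-K_t\sum_{s<t}d_s\Big|\le|d_t-\tilde d_t|+2\mu K_t+K_t\sum_{s<t}|\tilde d_s-d_s| .$$
By Lemma 1 and Assumption 2, the right side sums over $t$ and $z$ to at most $\gamma T+2C\ell+\ell\gamma T$. Moreover,
$$P_s\varphi_s^\sigma=\sum_{t>s}\sum_zd_s(z)K_t(z)e_{g_t}(z).$$
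Since $|e_{g_t}|\le1$, we obtain
$$R\le\sum_sP_s\varphi_s^\sigma+2C\ell+2\ell\gamma T.\tag{9}$$

### Step 5: From the Population to the Forecasts

For each fixed test $j$, (1) shows that $G_s^j(P_s,[o_s])$ has conditional mean one given $\Omega_{s-1}$. By Proposition 2, with probability at least $1-\delta/(4H)$, the pairs $(P_s,[o_s])$ satisfy (4). By Lemma 2, the pairs $([o_s],\hat P_s)$ always satisfy (4).

Apply Lemma 4 to both sequences and add the results. Since $\min\{\kappa v_s,1\}\le\xi_s$,
$$\sum_s(P_s-\hat P_s)\varphi_s^\sigma\lesssim\ell^2\big(TL/\kappa+D\big).\tag{10}$$

### Step 6: Size of the Forecasts

It remains to bound
$$\sum_s\hat P_s\varphi_s^\sigma=\sum_s\sum_{t>s}K_t(z_s)\,\hat e_s(g_t).$$
If $\kappa v_s(z_s)>1$, the inner sum is at most $\ell=\ell\xi_s(z_s)$.

For the other $s$, we have $\kappa v_s(z_s)\le\xi_s(z_s)$. By Lemma 1, the indices $t$ in the same batch as $s$ contribute at most $nv_s(z_s)\le\xi_s(z_s)$. For $t$ in later batches, use
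$$K_t(z_s)\,\hat e_s(g_t)\le\kappa K_t(z_s)^2+\hat e_s(g_t)^2/\kappa .$$
The first terms sum over $t$ to at most $\kappa v_s(z_s)\le\xi_s(z_s)$. By Step 1, $g_t$ belongs to the confidence set at the start of its batch. For each $t$, the second terms therefore sum over $s$ in earlier batches to at most $8L/\kappa$. Hence
$$\sum_s\hat P_s\varphi_s^\sigma\le2\ell D+8TL/\kappa.\tag{11}$$

Combining (8)–(11) and using $L\le TL/\kappa$, we obtain
$$R\lesssim\ell^2\big(TL/\kappa+\kappa C\ell+\gamma T\big)\lesssim\ell^{5/2}\sqrt{CTL}+\ell^3Cn+\ell^2\gamma T .$$
Substituting this bound into (7) for each layer proves the theorem. ∎
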